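# The minimal dimension of tracking controllers for square discrete-time fractional-order systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many states a controller needs to make a linear discrete-time fractional-order system track every reference of unit amplitude with error $\varepsilon$, when the peak-to-peak disturbance gain is limited to $\Gamma$. The plant is square, stabilizable and detectable, has no zeros on the unit circle, and is disturbed in every output direction. The controller measures the tracked output and may follow the reference with a delay of its choice. For every sufficiently large fixed $\Gamma$, the minimal dimension as $\varepsilon\to0$ is

$$\Big(\frac{\nu}{\pi^2}+o(1)\Big)\log\frac1\varepsilon\,\log\log\frac1\varepsilon ,$$

where $\nu$ is the rank of the jump of the transfer matrix across its branch cut. An explicit linear time-invariant controller attains this value, and no nonlinear or time-varying controller with continuous maps improves on it. The law is extended to gains that grow up to $1/\varepsilon$. For $\nu\ge1$, open-loop controllers need at least a constant times $\log^2(1/\varepsilon)$ states, so feedback replaces all but a vanishing fraction of their memory. The lower bound combines Gromov's waist theorem with a volume form of Bode's sensitivity integral.

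## 1 Introduction

The next state of a discrete-time fractional-order system (FOS) depends on its entire past, whereas a controller stores finitely many numbers. A basic design question is therefore how many numbers are needed for a prescribed accuracy.

The usual approach replaces the plant by a finite-dimensional model. Truncation of the fractional difference is used in [1–3]. In particular, Alessandretti, Pequito, Pappas and Aguiar [3] ask for a finite-dimensional controller whose tracking error is bounded by a transient, a disturbance term, and a residual that decreases with the size of the controller. Their estimate of the residual decays factorially. It relies, however, on the bound $|c_j^a|\le a^j/j!$ for the Grünwald–Letnikov coefficients, which fails for non-integer $a$: for instance, $|c_3^{1/2}|=1/16>1/48$. Section 4 gives an example where the residual of the truncated design decays only as a power of the dimension.

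Rational and exponential-sum models [4, 5] are far more economical than truncation. For linear models of a power-law kernel, the number of states needed for accuracy $\varepsilon$ is of order $\log^2(1/\varepsilon)$. This rate goes back to Widom's work on Hankel matrices [6], and Song [7] recently proved matching bounds for fractional forecasting. These results concern models. They do not settle the control question, because feedback attenuates modeling errors. The idea that feedback can reduce complexity is due to Zames [8, 9], and its price is described by Bode's sensitivity integral [10].

In this work we find the resulting trade-off to leading order. We consider square plants whose tracked output is the measured one, under the assumptions of Section 3. Suppose that $\nu\ge1$, that $\Gamma$ exceeds a plant-dependent constant, and that $\log\Gamma=o(\log(1/\varepsilon))$. Then the least dimension of a continuous controller is asymptotic to

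$$\frac{\nu}{\pi^2}\,\log\frac1\varepsilon\;\log\frac{\log(1/\varepsilon)}{\log\Gamma}.$$

The plant, including its fractional orders, enters the leading term only through the integer $\nu$. We are not aware of an earlier tracking design for FOSs with $o(\log^2(1/\varepsilon))$ states, or of an earlier lower bound for this problem that covers nonlinear feedback.

Several of the tools are classical. The construction uses factorization theory [11], internal model control [12], and the trapezoidal rule in a logarithmic variable [5, 13]. The constant $1/\pi^2$ is familiar from Zolotarev bounds on numerical rank [14]. Entropy and volume arguments for nonlinear feedback appear in [15, 16], and the Borsuk–Ulam theorem is the standard tool against continuous encodings [17]. That theorem gives two histories which the controller confuses. This is not enough here, since feedback may separate them later. We use the waist theorem [18, 19] to produce more confused histories than a loop with limited disturbance gain can separate.

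Section 2 formulates the problem, Section 3 states the results, and Section 4 illustrates them. The proofs are collected in the Appendix.

**Notation.** The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and $\|x\|_\infty=\sup_k|x(k)|$. Signals vanish at negative times and are identified with power series in the unit delay $z$. We write $s=1-z$. The set $\mathcal W$ consists of the real matrix series $X=\sum_{k\ge0}X_kz^k$ with $\|X\|:=\sum_k|X_k|<\infty$. This norm is submultiplicative, and $\|Xx\|_\infty\le\|X\|\|x\|_\infty$. A *fractional polynomial* is a finite real combination of powers $s^a$, $a\ge0$, taken on the principal branch. Every fractional polynomial belongs to $\mathcal W$. A *stable filter* is a real rational matrix with no poles in $|z|\le1$, and its *order* is the dimension of a minimal realization. Logarithms are natural.

## 2 Control problem formulation

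### 2.1 Discrete-time fractional-order systems

For $a\ge0$, let $\Delta^ax(k)=\sum_{j\ge0}c_j^ax(k-j)$ with $c_j^a=(-1)^j\binom aj$. Thus $\Delta^a$ acts as multiplication by $s^a$. We consider the model of [3] with an output equation:

$$\sum_iA_i\Delta^{a_i}x(k+1)=\sum_iB_i\Delta^{b_i}u(k)+\sum_iG_i\Delta^{g_i}w(k),\qquad y(k)=Cx(k).\tag{1}$$

The sums are finite and the orders are non-negative. The state $x(k)\in\mathbb R^n$ starts at $x(0)=x_0$, the input $u(k)$ and the output $y(k)$ both lie in $\mathbb R^m$, and $w(k)\in\mathbb R^p$ is a disturbance. The choice $C=I$ gives state tracking for a fully actuated plant.

Put $A(z)=\sum_iA_is^{a_i}$, and define $B(z)$ and $G(z)$ in the same way. Then (1) reads

$$Ax=zBu+d,\qquad y=Cx,\qquad d:=zGw+A(0)x_0 .\tag{2}$$

### 2.2 Control objectives

**Definition 1 (Controller of dimension $N$).** A controller of dimension $N$ is a system

$$\xi(k+1)=f_k(\xi(k),y(k),r(k)),\qquad u(k)=h_k(\xi(k),y(k),r(k)),$$

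with $\xi(k)\in\mathbb R^N$, a fixed initial state, and continuous maps $f_k,h_k$. Here $r(k)\in\mathbb R^m$ is the reference. The controller is *open-loop* if $f_k$ and $h_k$ do not depend on $y$.

The definition includes continuous laws that use a window of past inputs and outputs, and it counts the states of any reference generator. Some regularity is indispensable, since a bijection from $\mathbb R^N$ to $\mathbb R$ would reduce every controller to one state.

**Problem 1 (Tracking with limited disturbance gain).** Given $\varepsilon,\Gamma>0$, find a controller and a delay $\tau\in\mathbb N$ such that, for $x_0=0$, the error $e(k):=y(k)-r(k-\tau)$ satisfies

$$\|e\|_\infty\le\varepsilon+\Gamma\|w\|_\infty\tag{3}$$

for every $r$ with $\|r\|_\infty\le1$ and every bounded $w$.

We denote by $N^*(\varepsilon,\Gamma)$ the least dimension of a solution.

## 3 Main contribution

**Assumption 1.** The matrix $A(0)=\sum_iA_i$ is nonsingular.

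We can then define

$$P=zCA^{-1}B,\qquad D=zCA^{-1}G,\qquad R=\begin{pmatrix}A&-B\\C&0\end{pmatrix}.$$

**Assumption 2 (Stabilizability and detectability).** For all $|z|\le1$, the matrices $[A(z),\,B(z)]$ and $[A(z)^\top,\,C^\top]$ have rank $n$.

**Assumption 3 (No zeros on the unit circle).** For all $|z|=1$, $\det R(z)\ne0$.

**Assumption 4 (Disturbed outputs).** The transfer matrix $D$ has normal rank $m$.

The plant may be unstable and non-minimum phase, and its orders need not be commensurate. Given Assumptions 1 and 3, the last assumption holds when $G=I$ or $G=B$.

For $t>0$, each minor of $\operatorname{Im}P(1+t+i0)$ is a quotient of finite sums of powers of $t$. It therefore vanishes identically or is nonzero for all small $t$, which justifies the following definition.

**Definition 2 (Memory rank).** The memory rank $\nu$ of (1) is the rank of $\operatorname{Im}P(1+t+i0)$ for all sufficiently small $t>0$.

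Throughout the paper we write

$$L=\log\frac1\varepsilon,\qquad \Lambda=\log\frac{L}{\log\Gamma}.$$

**Theorem 1 (Design).** *Let Assumptions 1–3 hold. There is $\Gamma_0\ge3$, depending only on the plant, with the following property. For each $\eta\in(0,1)$ there are $c_\eta,\varepsilon_\eta>0$ such that, if $\varepsilon\le\varepsilon_\eta$ and $\Gamma_0\le\Gamma\le1/\varepsilon$, Problem 1 is solved by a linear time-invariant controller of dimension*

$$N\le(1+\eta)\frac{\nu}{\pi^2}L\Lambda+c_\eta L .\tag{4}$$

*For every $x_0$ and all bounded $r,w$, the signals $x,u,\xi$ are bounded and*

$$|e(k)|\le\kappa_k|x_0|+\Gamma\|w\|_\infty+\varepsilon\|r\|_\infty,\tag{5}$$

*where $\kappa_k\to0$. The delay satisfies $\tau\le c_\eta L$. It can be taken independent of $\varepsilon$ and $\Gamma$ if $\det R$ has no zeros in $0<|z|<1$.*

The construction has a simple interpretation. Reproducing the memory of the plant with accuracy $\varepsilon$ costs $\nu L/\pi^2$ states per unit of logarithmic frequency. A feedback filter with $O(L)$ states suppresses errors at all frequencies below a constant times $(\log\Gamma)/L$. An accurate model is then needed only on the remaining band, whose logarithmic width is $\Lambda+O(1)$.

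The next result shows that no other architecture does better.

**Theorem 2 (Lower bound).** *Let Assumptions 1–4 hold. For each $\eta\in(0,1)$ there are $c_\eta,\varepsilon_\eta>0$ such that, if $\varepsilon\le\varepsilon_\eta$ and $3\le\Gamma\le1/\varepsilon$, every solution of Problem 1, with any delay, has dimension*

$$N\ge(1-\eta)\frac{\nu}{\pi^2}L\Lambda-c_\eta L .\tag{6}$$

The proof uses (3) only for disturbances with $\|w\|_\infty\le\varepsilon/\Gamma$. It requires neither internal stability nor a Lipschitz bound on the controller.

**Corollary 1 (Dimension–accuracy law).** *Let Assumptions 1–4 hold with $\nu\ge1$, and let $\varepsilon\to0$ with $\Gamma_0\le\Gamma=\Gamma(\varepsilon)\le1/\varepsilon$.*

1. *If $\log\Gamma=o(L)$, then $N^*(\varepsilon,\Gamma)\sim\nu L\Lambda/\pi^2$.*
2. *For fixed $\Gamma$, the infimum of the errors achievable with $N$ states is*
$$\exp\Big(-\Big(\frac{\pi^2}{\nu}+o(1)\Big)\frac N{\log N}\Big),\qquad N\to\infty .$$
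3. *One has $N^*=O(L)$ if and only if $\Gamma\ge\varepsilon^{-c}$ for some $c>0$ and all small $\varepsilon$.*

Thus an error that decays exponentially in the dimension is possible, but only with an exponentially growing disturbance gain. The last theorem identifies feedback as the source of the saving in Theorem 1.

**Theorem 3 (Open-loop tracking).** *Let Assumptions 1–3 hold with $\nu\ge1$. There is $c>0$ such that, for small $\varepsilon$, every open-loop controller satisfying (3) for $w=0$ has dimension at least $cL^2$. If $\det A(z)\neq0$ for $|z|\le1$, a linear time-invariant open-loop controller of dimension $O(L^2)$ solves Problem 1 for every $\Gamma\ge\|D\|$.*

For small $\varepsilon$, the controller of Theorem 1 is therefore too small to contain an inverse of the plant as accurate as the tracking it achieves.

## 4 Illustrative examples

Consider the scalar plant

$$\Delta^ax(k+1)+x(k+1)=u(k)+w(k),\qquad y=x,\qquad 0<a<1 .$$

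It satisfies all the assumptions, with $\nu=1$, and Theorem 1 applies with $\tau=1$. The tracking law of [3], with the gain that cancels the truncated dynamics, becomes

$$u(k)=2r(k)+\sum_{j=1}^vc_j^ax(k+1-j).$$

The neglected tail $T_v=-\sum_{j>v}c_j^az^j$ has non-negative coefficients with sum $\theta_v=\prod_{j=1}^v(1-a/j)$. For $w=0$ and $x_0=0$ we obtain $e=T_v(2-T_v)^{-1}zr$. The worst error is therefore $\theta_v/(2-\theta_v)$, which is also the steady-state error for a unit step. It has exact order $v^{-a}$. The table compares the designs as $\varepsilon\to0$.

| Design | Number of states |
|---|---|
| Truncation as above | $\Theta(\varepsilon^{-1/a})$ |
| Best open-loop controller | $\Theta(L^2)$ |
| Best controller, fixed $\Gamma\ge\Gamma_0$ | $(1+o(1))\,L\log L/\pi^2$ |
| Best controller, $\Gamma=1/\varepsilon$ | $O(L)$ |

Next, consider the network

$$\operatorname{diag}(\Delta^{a_1},\dots,\Delta^{a_n})\,x(k+1)=A'x(k)+B'u(k)+w(k),\qquad y=x,$$

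with $B'$ nonsingular. The assumptions hold for every $A'$. Since $P^{-1}=z^{-1}B'^{-1}(\operatorname{diag}(s^{a_i})-zA')$, the memory rank is the number of non-integer orders $a_i$, whatever the coupling.

Finally, take the unstable example of [3] with $G=I$ and with $y=x_1$ as its only measurement. Here $P=z(1-s^{1.7})/s^{3.4}$ and $\det R=1-s^{1.7}$. The assumptions hold, $\nu=1$, and $\tau=2$ suffices.

These comparisons are asymptotic. The term $c_\eta L$ has not been optimized and may dominate at moderate accuracies.

## 5 Conclusions

For square FOSs satisfying Assumptions 1–4, we have determined the leading-order relation between controller dimension, tracking accuracy and disturbance gain, for gains above a plant-dependent constant with $\log\Gamma=o(L)$. At a fixed gain and for $\nu\ge1$, feedback lowers the required dimension from at least order $L^2$ to $\nu L\log L/\pi^2$. Continuous nonlinear or time-varying laws give no further reduction at leading order. The second-order term remains open, as does the case of more sensors or actuators than tracked outputs.

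## A Appendix

Implied constants depend only on the plant and $\eta$ or, within a lemma, on its fixed data. For $\operatorname{Re}t>0$, allowing complex coefficients,

$$\frac1{t+s}=\sum_{k\ge0}\frac{z^k}{(1+t)^{k+1}},\qquad\Big\|\frac1{t+s}\Big\|\le\frac1{\operatorname{Re}t}.\tag{A.1}$$

In particular, $\ell_\delta:=\delta/(\delta+s)$ has norm one for $\delta>0$.

Let $\mathcal F$ be the set of matrix functions that are analytic in $|z|<1$ and have the form $X=F/\phi$. Here $F$ is a matrix of fractional polynomials and $\phi$ is a scalar fractional polynomial with no zeros on $|z|=1$. For $X\in\mathcal F$, put $J(t)=\pi^{-1}\operatorname{Im}X(1+t+i0)$, and let $\nu(X)$ be its rank for small $t>0$.

**Lemma 1.** *For $X\in\mathcal F$ there is $\alpha>0$ such that the following holds for every sufficiently small $\rho\in(0,1)$. The function $J$ extends analytically to $0<|t|\le\rho$, $|\arg t|\le\pi/2$, where $|J(t)|=O(|t|^\alpha)$, and*

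$$X=\int_0^\rho\frac{J(t)}{t+s}\,dt+X^0,\qquad |X^0_k|=O((1+\rho)^{-k}).\tag{A.2}$$

*In particular, $X\in\mathcal W$.*

*Proof.* The denominator $\phi$ is nonzero at $s=0$. Hence $X$ continues analytically to $0<|s|\le\rho$, $|\arg s|\le3\pi/2$, and equals $X|_{s=0}+O(|s|^\alpha)$ there. The claims on $J$ follow from

$$2\pi iJ(t)=X|_{s=te^{-i\pi}}-X|_{s=te^{i\pi}}.$$

By compactness, $\phi$ has no zeros in the slit annulus $1\le|z|\le1+\rho$ when $\rho$ is small. Apply Cauchy's formula on the disc of radius $1+\rho$ slit along $[1,1+\rho]$. The two sides of the slit give the integral, and the circle gives $X^0$. Summability follows from (A.1). ∎

**Lemma 2.** *Fix $X\in\mathcal F$ and $\vartheta\in(0,\pi/2)$. For all $\lambda\ge1$, $\delta\in(0,1)$ and integers $M\ge1$, there is a stable filter $\tilde X$ of order at most*

$$\frac{\nu(X)\lambda}{2\pi\vartheta}\log\frac1\delta+O(\lambda+M)$$

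*such that $\tilde X-X=E_1+\ell_\delta^ME_2$, with $\|E_1\|=O(e^{-\lambda})$ and $\|E_2\|=O(\delta^\alpha)$.*

*Proof.* Substitute $t=\rho e^{-v}$ and set $f(v)=tJ(t)/(t+s)$. By Lemma 1 and (A.1), $f$ is analytic on the half-strip $\operatorname{Re}v\ge0$, $|\operatorname{Im}v|\le\vartheta$, with values in the complexification of $\mathcal W$. Moreover, $\|f(v)\|=O(e^{-\alpha\operatorname{Re}v})$.

Put $h=2\pi\vartheta/\lambda$ and $t_j=\rho e^{-(j-1/2)h}$ for $j\ge1$. Let $\mathcal C_\pm$ run from $0$ to $\pm i\vartheta$ and then horizontally to infinity. The residue theorem gives

$$\int_0^\infty f\,dv-\sum_{j\ge1}\frac{ht_jJ(t_j)}{t_j+s}=\sum_\pm\int_{\mathcal C_\pm}\frac{f(v)\,dv}{1+e^{\mp2\pi iv/h}} .$$

On the horizontal parts the denominators have modulus at least $e^\lambda-1$, so these parts have norm $O(e^{-\lambda})$. On the vertical parts the denominators are real and at least $2$. These two parts add up to a real series with coefficients $O((1+\rho\cos\vartheta)^{-k})$. Truncate this series and $X^0$ at degree $O(\lambda)$. It follows that, up to an error of norm $O(e^{-\lambda})$, the function $X$ equals the sum over $j$ plus a polynomial of degree $O(\lambda)$.

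Keep the polynomial and the terms with $t_j>\delta$. There are at most $1+h^{-1}\log(1/\delta)$ such terms, and each has order at most $\nu(X)$. For $t=t_j\le\delta$, use

$$\frac1{t+s}=\sum_{i=0}^{M-1}\frac{(\delta-t)^i}{(\delta+s)^{i+1}}+\ell_\delta^M\,\frac{(1-t/\delta)^M}{t+s}$$

and keep only the finite sum. The retained parts add up to a matrix polynomial of degree $M$ in $\ell_\delta$, which has order $O(M)$. The discarded parts add up to $-\ell_\delta^ME_2$, where

$$\|E_2\|\le h\sum_{t_j\le\delta}|J(t_j)|=O\Big(\frac{h\,\delta^\alpha}{1-e^{-\alpha h}}\Big)=O(\delta^\alpha),$$

because $h\le\pi^2$. ∎

The next lemma provides many past signals whose effects can be distinguished within a finite window.

**Lemma 3.** *Fix a square $X\in\mathcal F$ with $\nu(X)\ge1$, and fix $\eta\in(0,1)$. There is $c_0\in(0,1)$ such that the following holds for all large $L$ and all $\delta\in[e^{-c_0L},c_0]$. There are integers $T_0$, $T=O(L/\delta)$ and*

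$$K=(1-\eta)\frac{\nu(X)}{\pi^2}L\log\frac1\delta+O(L),$$

*and a linear map $q\mapsto g_q$ from $\mathbb R^K$ to real sequences supported in $\{0,\dots,T_0-1\}$, such that $\|g_q\|_\infty\le|q|$ and*

$$\max_{L\le k<T}\Big|\sum_{j\ge0}X_{k+j}\,g_q(j)\Big|\ge e^{-(1-\eta/2)L}|q| .\tag{A.3}$$

*Proof.* Write $\nu=\nu(X)$, $\zeta=1/(1+t)$ and $\mu=1-\zeta$.

*Step 1: a positive density.* Choose coordinate selection matrices $S_1,S_2$ such that the $\nu\times\nu$ matrix $J_0=S_1^\top JS_2$ is nonsingular for small $t$. The entries of $J_0^{-1}$ are quotients of finite sums of powers of $t=\mu/(1-\mu)$. They therefore have finite expansions in real powers of $\mu$, up to any prescribed order.

Hence there are $\alpha_1\ge0$ and a matrix $W$ of fractional polynomials in $\mu$ with $\mu^{\alpha_1}J_0^{-1}=W+O(\mu^{\alpha_1+1})$. Since $J_0$ is bounded, $J_0W=\mu^{\alpha_1}(I+O(\mu))$. Fix $\rho$ in Lemma 1 so small that

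$$v^\top J_0Wv\ge\tfrac12\mu^{\alpha_1}|v|^2\qquad(0<t\le\rho,\ v\in\mathbb R^\nu).\tag{A.4}$$

As a series in $\zeta$, the matrix $W$ has summable coefficients. We use $\|\cdot\|$ for series in $\zeta$ as well.

*Step 2: a bilinear form.* Put $k_0=\lceil L/\log(1+\rho)\rceil\ge L$. For summable vector series $f,g$ in $\zeta$, formula (A.2) gives

$$\mathcal B(f,g):=\sum_{i,j\ge0}f_i^\top X_{k_0+i+j}\,g_j=\int_0^\rho f(\zeta)^\top J(t)g(\zeta)\,\zeta^{k_0+1}dt+O(e^{-L}\|f\|\|g\|).\tag{A.5}$$

Choose $\mu_0\in(0,\rho/2]$, independent of $L\ge1$, with $(1-\mu_0)^{k_0+1}\ge e^{-\eta L/8}$. Set

$$c_0=\min\Big\{\frac{\mu_0}6,\frac{\eta}{8(\alpha_1+3)}\Big\},\qquad\Lambda_0=\log\frac{\mu_0}{2\delta},\qquad n_0=\Big\lfloor\frac{(1-\eta)L\Lambda_0}{\pi^2}\Big\rfloor,$$

and let $K=\nu n_0$.

*Step 3: test functions.* For $q=(q_1,\dots,q_{n_0})$ with $q_j\in\mathbb R^\nu$, define

$$\varphi_q(\zeta)=\sqrt2\sum_{j=1}^{n_0}q_j\sin\frac{\pi j\psi}{\Lambda_0},\qquad\psi=\log\frac{1+\delta-\zeta}{2\delta}.$$

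In $|\zeta|<1+\delta$ we have $|\operatorname{Im}\psi|<\pi/2$. Therefore $|\varphi_q|\le\sqrt{2n_0}\,e^{(1-\eta)L/2}|q|$ in this disc. Put $H=2\delta^{-1}\sqrt{2n_0}\,e^{(1-\eta)L/2}$. By Cauchy's estimates, the norms of the coefficients of $\varphi_q$ of index at least $i$ sum to at most $H(1+\delta)^{-i}|q|$. In particular,

$$f=S_1\varphi_q/H,\qquad g=S_2W\varphi_q/(H\|W\|)$$

both have norm at most $|q|$.

By (A.4), the integrand in (A.5) is non-negative for this pair. Restrict the integral to $\delta\le\mu\le\mu_0-\delta$, that is, to $0\le\psi\le\Lambda_0$. On this range $dt\ge d\mu\ge2\delta\,d\psi$ and $\zeta^{k_0+1}\ge e^{-\eta L/8}$. Orthogonality of the sines gives $\int_0^{\Lambda_0}|\varphi_q|^2d\psi=\Lambda_0|q|^2$. The integral in (A.5) is thus at least

$$\frac{\delta^{\alpha_1+1}\Lambda_0\,e^{-\eta L/8}}{H^2\|W\|}|q|^2\ \ge\ \frac{e^{-(1-3\eta/4)L}}{L\|W\|}|q|^2,$$

where we used $\Lambda_0/n_0\ge8/L$ and $\delta^{\alpha_1+3}\ge e^{-\eta L/8}$.

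*Step 4: truncation.* Keep the first $T_1=\lceil2L/\delta\rceil$ coefficients of $f$. The discarded tail has norm at most $e^{-L}|q|$. Since $q\mapsto g$ is linear on a finite-dimensional space, there is $T_0$ such that the tail of $g$ from index $T_0$ obeys the same bound for all $q$. Let $g_q$ be the truncated coefficient sequence of $g$.

These truncations change $\mathcal B(f,g)$ by $O(e^{-L})|q|^2$. For large $L$, the truncated form is therefore at least $e^{-(1-\eta/2)L}|q|^2$. It is also at most $|q|$ times the left side of (A.3), with $T=k_0+T_1$. ∎

The last lemma is a standard factorization argument, included for completeness.

**Lemma 4.** *Under Assumptions 1 and 2, there are polynomial matrices $U,Y,Z$ such that $\det Z$ is nonzero at $z=0$ and on $|z|=1$, and*

$$\mathcal A=\begin{pmatrix}A&-zBU\\-YC&Z\end{pmatrix}$$

*has an inverse in $\mathcal W$.*

*Proof.* Finitely many scalar elements of $\mathcal W$ without a common zero in the closed disc generate the unit ideal [20]. Apply this to the maximal minors of $[A,\,-zB]$ and of $[A^\top,\,C^\top]$. Cramer's rule then gives matrices in $\mathcal W$ with

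$$AF_1-zBU=I,\qquad F_2A+YC=I .$$

Put $Z=F_1-zF_2BU$, so that $Z(0)=A(0)^{-1}$. Subtracting $F_2$ times the first block row of $\mathcal A$ from the second gives $(-I,\,F_1)$. Adding $A$ times this row to the first gives $(0,\,I)$. Thus $\mathcal A$ is invertible.

Invertibility is an open condition in $\mathcal W$. We may therefore replace $U,Y,Z$ by long truncations. A further replacement of $Z(z)$ by $Z(cz)$, with $c$ close to $1$, removes any zeros of $\det Z$ from the circle. ∎

We now fix some objects used in all the proofs. By Assumption 3, $P^{-1}=z^{-1}[R^{-1}]_{22}$ has finitely many poles in the open disc and none on the circle. Let $\Pi$ be the sum of its principal parts at these poles. Then

$$P^{-1}=\Phi+\Pi,\qquad\Phi\in\mathcal F .$$

Let $\beta$ be the real polynomial with $\beta(1)=1$ whose roots, with multiplicity, are the zeros of $z\det R\det Z$ in the open disc. Then $\beta(0)=0$ and $\beta z^{-1}R^{-1}\in\mathcal F$. On the cut, $\Pi$ and $\beta$ are real, and $\operatorname{Im}P^{-1}=-P^{-1}(\operatorname{Im}P)\overline P^{\,-1}$. Consequently,

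$$\nu(\Phi)=\nu(\beta P^{-1})=\nu .$$

### A.1 Proof of Theorem 1

We first build a scalar filter that is very small at low frequencies. We then connect it to a single approximate inverse of the plant and choose the parameters.

#### A.1.1 The sensitivity filter

Write $1-\beta=s\beta_1$, where $\beta_1$ is a polynomial. Put $c_1=7\|\beta_1\|^2$ and $c_2=1+\|\beta_1\|$. For $\delta\in(0,1]$ and an integer $M\ge1$, define

$$\sigma=(1-\beta)^2(1-\beta\ell_\delta)^M=\beta_1^2(1+\delta\beta_1)^M\sigma_0,\qquad\sigma_0=s^2\Big(\frac s{s+\delta}\Big)^M .$$

The first expression shows that $\chi=(1-\sigma)/\beta$ is a stable filter of order $O(M)$.

On the unit circle, $|s|\le2$ and $|s|\le|s+\delta|$. Hence $|\sigma_0'|\le4+M\delta$ there. The Cauchy–Schwarz inequality and Parseval's identity give

$$\|\sigma_0\|\le|\sigma_0(0)|+\frac{\pi}{\sqrt6}(4+M\delta)\le7e^{M\delta}.$$

Next, put $\delta_1=\delta/(6c_2)$. The product

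$$\frac{s}{s+\delta}\,\ell_{\delta_1}=\frac{\delta_1}\delta\,\ell_\delta(1-\ell_{\delta_1})$$

has norm at most $1/(3c_2)$. Since $\|1+\delta\beta_1\|\le\min\{c_2,e^{\delta\|\beta_1\|}\}$, we conclude that

$$\|\sigma\|\le c_1e^{c_2M\delta},\qquad\|\sigma\ell_{\delta_1}^M\|\le c_13^{-M}.\tag{A.6}$$

#### A.1.2 The closed loop

The inner loop is

$$Zx_c=Ye,\qquad u=Ux_c+u_1 ,$$

which requires $O(1)$ states. Write $K_0=UZ^{-1}Y$. Combining the inner loop with (2) gives

$$\mathcal A\begin{pmatrix}x\\x_c\end{pmatrix}=\begin{pmatrix}zBu_1+d\\-Yz^\tau r\end{pmatrix}.$$

By Lemma 4, the signals $x,x_c,u$ are bounded whenever $u_1,d,r$ are, and

$$e=P_cu_1-S_cz^\tau r+Q_cd,\qquad P_c,S_c,Q_c\in\mathcal W .\tag{A.7}$$

Here $S_c=(I-PK_0)^{-1}$ and $P_c=S_cP$. Hence

$$P_c(\Phi+\Pi)=S_c,\qquad P_c(\Phi+\Pi-K_0)=I .\tag{A.8}$$

On the unit circle, $\Pi=\sum_{j\ge1}\Pi_jz^{-j}$ with exponentially decaying coefficients. Let $\tilde\Pi$ be the sum of the first $\tau$ terms. Let $\tilde\Phi$ be given by Lemma 2 with parameters $\lambda,\delta_1,M$ and $\vartheta=\pi/(2+2\eta)$. The outer loop is

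$$\begin{aligned}e_1&=e+\beta e_2,\qquad e_2=\chi e_1,\\u_1&=\tilde\Phi\,(z^\tau r-\beta e_2)+z^\tau\tilde\Pi\,r-\beta(\Pi-K_0)\,e_2 .\end{aligned}\tag{A.9}$$

It is well posed because $\beta(0)=0$. Each of $\beta$, $\chi$, $\tilde\Phi$, $z^\tau$, $z^\tau\tilde\Pi$ and $\beta(\Pi-K_0)$ is a stable filter. We implement each by a minimal realization with zero initial state. Since $\tilde\Phi$ occurs only once, the total dimension satisfies

$$N\le(1+\eta)\frac{\nu\lambda}{\pi^2}\log\frac1{\delta_1}+O(\lambda+M+\tau).\tag{A.10}$$

Define the following elements of $\mathcal W$:

$$E=P_c(\tilde\Phi-\Phi),\qquad E'=z^\tau\big(P_c(\Phi+\tilde\Pi)-S_c\big).$$

On the circle, $E'=z^\tau P_c(\tilde\Pi-\Pi)$. Therefore $\|E'\|\le\|P_c\|\sum_{j>\tau}|\Pi_j|$.

Substituting (A.9) into (A.7) and using (A.8), we obtain

$$e=Ez^\tau r+E'r-(I+E)\beta e_2+Q_cd .$$

Since $\beta e_2=(1-\sigma)e_1$, this becomes

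$$\big(I+(1-\sigma)E\big)e_1=Ez^\tau r+E'r+Q_cd,\qquad e=\sigma e_1 .\tag{A.11}$$

#### A.1.3 Choice of the parameters

Take

$$M=\lceil2L\rceil,\qquad\delta=\frac{c_3\log\Gamma}M,\qquad\lambda=L+\log\Gamma+\sqrt L,$$

where $0<c_3\le1/(2c_2)$ is a constant. Then $\delta\le c_3$, and (A.6) gives $\|\sigma\|\le c_1\sqrt\Gamma$. By Lemma 2 and (A.6),

$$\|E\|=O(e^{-\lambda}+c_3^\alpha),\qquad\|\sigma E\|=O(\sqrt\Gamma e^{-\lambda}+3^{-M})=o(\varepsilon),$$

uniformly in $\Gamma$. Choosing first $c_3$ and then $\varepsilon$ small, we obtain $\|E\|\le1/4$ and $\|\sigma E\|\le\varepsilon/4$.

Since $\Gamma\le1/\varepsilon$, a delay $\tau=O(L)$ ensures $\|\sigma E'\|\le\varepsilon/4$. If $\det R$ has no zeros in $0<|z|<1$, then $\Pi$ is a polynomial in $1/z$, and a fixed $\tau$ gives $E'=0$.

It follows that $I+(1-\sigma)E$ has an inverse in $\mathcal W$ of norm at most $2$. By (A.11), $e_1$ is bounded. Hence so are $e_2$, $u_1$, all filter states, and finally $x,x_c,u$. Since $\sigma$ is scalar, (A.11) also gives

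$$|e(k)|\le\varepsilon\|r\|_\infty+2c_1\|Q_cG\|\sqrt\Gamma\,\|w\|_\infty+\kappa_k|x_0|$$

with a summable sequence $\kappa_k$. Thus (5) holds with $\Gamma_0=\max\{3,(2c_1\|Q_cG\|)^2\}$, which does not depend on $\eta$.

Finally, $\log(1/\delta_1)=\Lambda+O(1)$. Moreover, $\Lambda\log\Gamma\le L$ and $\Lambda\sqrt L\le\sqrt L\log L=O(L)$. Substitution in (A.10) gives (4). ∎

### A.2 Proof of Theorem 2

We apply a family of references and examine the controller state when they end. If $N$ is small, the waist theorem gives many well-separated references that lead to one state. A volume argument then limits their number.

We may assume $\nu\ge1$ and, by adding an unused state, $N\ge1$. Throughout, $x_0=0$.

#### A.2.1 Test references

Equation (2) states that

$$R\begin{pmatrix}x\\zu\end{pmatrix}=\begin{pmatrix}zGw\\y\end{pmatrix}.$$

Multiplying by $\beta z^{-1}R^{-1}$ and taking the second block row gives

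$$\beta u=Xy+X'w,\qquad X=\beta P^{-1}\in\mathcal F,\quad X'\in\mathcal W .\tag{A.12}$$

Apply Lemma 3 to $X$ with $\delta=c_0\log\Gamma/L$. This value lies in $[c_0/L,c_0]$, so it is admissible for large $L$. We obtain

$$K=(1-\eta)\frac\nu{\pi^2}L\Lambda+O(L),\qquad T\log\Gamma=O(L^2).\tag{A.13}$$

By Assumption 4, $D$ has a right inverse over the real formal Laurent series. Multiply this inverse by a power $z^{k_2}$, $k_2\ge1$, that clears its pole, and truncate at degree $k_2$. The result is a polynomial matrix $V$ with

$$DV=z^{k_2}(I+O(z)).\tag{A.14}$$

Padding with zeros, we may assume $T_0\ge k_2$.

For $q$ in the unit sphere $\mathbb S^{K-1}$, define $r_q(k)=g_q(T_0-1-k)$ for $0\le k<T_0$, and $r_q(k)=0$ afterwards. Then $\|r_q\|_\infty\le1$. Put

$$k_1=\tau+T_0,\qquad\mathcal I=\{k_1,\dots,k_1+T-1\}.$$

Both $r_q$ and $z^\tau r_q$ vanish from time $k_1$ on.

**Claim.** *Consider two closed-loop trajectories with references $r_q$ and $r_{q'}$, each satisfying $\|e\|_\infty\le2\varepsilon$ and $\|w\|_\infty\le\varepsilon$. If their inputs agree on $\mathcal I$, then $|q-q'|=O(e^{-\eta L/2})$.*

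To prove the claim, subtract the two instances of (A.12) and write $y=z^\tau r+e$. Evaluate at time $k_1-1+k$, where $L\le k<T$. For $L\ge1+\deg\beta$, the left side involves only inputs at times in $\mathcal I$, so it vanishes. Hence

$$\Big|\sum_jX_{k+j}\,g_{q-q'}(j)\Big|\le(4\|X\|+2\|X'\|)\,\varepsilon .$$

The claim now follows from (A.3).

#### A.2.2 Many references lead to one state

If $N\ge K-1$, then (6) follows from (A.13). Assume therefore that $N\le K-2$.

With $w=0$, the map $\Xi:q\mapsto\xi(k_1)$ is continuous from $\mathbb S^{K-1}$ to $\mathbb R^N$. We use the following result of Gromov [18], proved in detail in [19, Theorem 1].

> For every continuous $\Xi:\mathbb S^{K-1}\to\mathbb R^N$ with $1\le N\le K-1$, there is $\xi_*$ such that, for all $\theta>0$, the geodesic $\theta$-neighborhood of $\Xi^{-1}(\xi_*)$ has volume at least that of the $\theta$-neighborhood of an equatorial $\mathbb S^{K-1-N}$.

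Normalize the volume of the sphere to one, and take $\theta=e^{-\eta L/4}$, which is at most $\pi/4$ for large $L$. The first $N$ coordinates of a uniform point of the sphere have density proportional to $(1-|v|^2)^{(K-N-2)/2}$ on the unit ball. This density is radially non-increasing, so the equatorial neighborhood has volume at least $(\sin\theta)^N$. A cap of radius $2\theta$ has volume at most $(\sin2\theta)^{K-1}$.

Let $\mathcal Q$ be a maximal $\theta$-separated subset of $\Xi^{-1}(\xi_*)$. The caps of radius $2\theta$ centered at its points cover the $\theta$-neighborhood of this fiber. Thus

$$\#\mathcal Q\ge\frac{(\sin\theta)^N}{(\sin2\theta)^{K-1}}\ge2^{-K}e^{(K-1-N)\eta L/4}.\tag{A.15}$$

Distinct points of $\mathcal Q$ are at Euclidean distance at least $\theta/2$.

#### A.2.3 One state can serve only a limited number of references

Put $b=\varepsilon/(\sqrt m\|V\|\Gamma)$. Regard $\omega\in[-b,b]^{mT}$ as a sequence supported in $\{0,\dots,T-1\}$. For $q\in\mathcal Q$, apply the reference $r_q$ and the disturbance

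$$w=z^{k_1-k_2}V\omega .$$

Then $\|w\|_\infty\le\varepsilon/\Gamma$, and (3) gives $\|e\|_\infty\le2\varepsilon$. In particular, $y|_{\mathcal I}\in[-2\varepsilon,2\varepsilon]^{mT}$.

By (A.14), $Dw=z^{k_1}(I+O(z))\omega$. Hence the disturbance affects neither $y$ nor $u$ before time $k_1$, and $\xi(k_1)=\xi_*$. Let $u_q^-$ denote the input before time $k_1$, extended by zero.

For an arbitrary sequence $\hat y$ on $\mathcal I$, let $u^+[\hat y]$ be the input that the controller produces on $\mathcal I$ from $\xi(k_1)=\xi_*$, with measurements $\hat y$ and zero reference. Extend it by zero, and define

$$\Psi(\hat y)=\hat y-(Pu^+[\hat y])|_{\mathcal I}.$$

This map does not depend on $q$. Because $P(0)=0$, its component at time $k$ equals $\hat y(k)$ minus a continuous function of earlier components. Thus $\Psi$ is a homeomorphism of $\mathbb R^{mT}$, and by Fubini's theorem it preserves Lebesgue measure. This is the form of Bode's integral that we need.

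The closed loop satisfies

$$\Psi(y|_{\mathcal I})=(Pu_q^-+Dw)|_{\mathcal I}.$$

The right side is affine in $\omega$, with a triangular linear part of determinant one. As $\omega$ varies, it fills a parallelepiped $\mathcal D_q$ of volume $(2b)^{mT}$. Every $\mathcal D_q$ lies in $\Psi([-2\varepsilon,2\varepsilon]^{mT})$, which has volume $(4\varepsilon)^{mT}$.

For large $L$, these parallelepipeds are disjoint. Indeed, a common point of $\mathcal D_q$ and $\mathcal D_{q'}$ gives two trajectories with the same output on $\mathcal I$, and hence the same input on $\mathcal I$. The claim then gives $|q-q'|=O(e^{-\eta L/2})<\theta/2$, so $q=q'$.

Comparing volumes and using (A.13), we find

$$\log\#\mathcal Q\le mT\log(2\sqrt m\|V\|\Gamma)=O(L^2).$$

Combining this with (A.15) and $K=O(L\log L)$ gives $(K-1-N)\eta L/4=O(L^2)$. Therefore $N\ge K-O(L)$, which is (6). ∎

### A.3 Proof of Corollary 1

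If $\log\Gamma=o(L)$, then $\Lambda\to\infty$. Divide (4) and (6) by $L\Lambda$, pass to the limit, and let $\eta\to0$. This proves the first statement.

For fixed $\Gamma$ we have $\Lambda\sim\log L$, and $N^*$ is non-increasing in $\varepsilon$. Inverting $N^*\sim\nu L\log L/\pi^2$ gives the second statement.

Finally, (4) and (6) with $\eta=1/2$ show that $N^*=O(L)$ exactly when $\Lambda$ is bounded. This is the third statement. ∎

### A.4 Proof of Theorem 3

Apply Lemma 3 to $X=\beta P^{-1}$ with $\eta=1/2$ and $\delta=e^{-c_0L}$. Then $K\ge cL^2$ for some $c>0$ and all large $L$. Define $r_q$, $k_1$ and $\mathcal I$ as in Section A.2.1. The claim proved there uses only (A.3) and (A.12), so it remains valid.

Suppose that $N\le K-1$. By the Borsuk–Ulam theorem, two antipodal points $q$ and $-q$ give the same state $\xi(k_1)$ when $w=0$. Since the controller is open-loop, the two inputs then agree from time $k_1$ on. The claim yields $2=O(e^{-L/4})$, which is false for large $L$. Hence $N\ge K$.

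For the upper bound, suppose that $\det A\ne0$ on the closed disc. Then $A^{-1}\in\mathcal W$ by Lemma 1, and hence $P,D\in\mathcal W$. Take $\tilde\Phi$ from Lemma 2 with $\vartheta=\pi/4$, $\lambda=2L$, $M=1$ and $\delta=\varepsilon^{2/\alpha}$. Set $u=z^\tau(\tilde\Phi+\tilde\Pi)r$. Then

$$e=z^\tau P(\tilde\Phi-\Phi)\,r+z^\tau P(\tilde\Pi-\Pi)\,r+Dw .$$

For a suitable $\tau=O(L)$, the first two operators have norm $O(\varepsilon^2)$. Thus (3) holds for small $\varepsilon$, and the controller has dimension $O(L^2)$. ∎

## References

[1] T. Kaczorek. Practical stability of positive fractional discrete-time linear systems. *Bull. Pol. Acad. Sci. Tech. Sci.* 56, 2008.

[2] P. Sopasakis and H. Sarimveis. Stabilising model predictive control for discrete-time fractional-order systems. *Automatica* 75, 2017.

[3] A. Alessandretti, S. Pequito, G. J. Pappas and A. P. Aguiar. Finite-dimensional control of linear discrete-time fractional-order systems. arXiv:1906.06673, 2019.

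[4] A. Oustaloup, F. Levron, B. Mathieu and F. M. Nanot. Frequency-band complex noninteger differentiator: characterization and synthesis. *IEEE Trans. Circuits Syst. I* 47, 2000.

[5] G. Beylkin and L. Monzón. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* 28, 2010.

[6] H. Widom. Hankel matrices. *Trans. Amer. Math. Soc.* 121, 1966.

[7] Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

[8] G. Zames. On the metric complexity of causal linear systems: ε-entropy and ε-dimension for continuous time. *IEEE Trans. Automat. Control* 24, 1979.

[9] G. Zames. Feedback and optimal sensitivity: model reference transformations, multiplicative seminorms, and approximate inverses. *IEEE Trans. Automat. Control* 26, 1981.

[10] H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

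[11] M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[12] M. Morari and E. Zafiriou. *Robust Process Control*. Prentice Hall, 1989.

[13] L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Rev.* 56, 2014.

[14] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.

[15] G. Zang and P. A. Iglesias. Nonlinear extension of Bode's integral based on an information-theoretic interpretation. *Systems Control Lett.* 50, 2003.

[16] G. N. Nair, R. J. Evans, I. M. Y. Mareels and W. Moran. Topological feedback entropy and nonlinear stabilization. *IEEE Trans. Automat. Control* 49, 2004.

[17] R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

[18] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13, 2003.

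[19] Y. Memarian. On Gromov's waist of the sphere theorem. *J. Topol. Anal.* 3, 2011; arXiv:0911.3972.

[20] I. Gelfand, D. Raikov and G. Shilov. *Commutative Normed Rings*. Chelsea, 1964.
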